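\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Depth Against Grid in Stable Spline KANs:}\\
A Depth-Free Markov Inequality and the Sharp Rate of Exchange}
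\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spline Kolmogorov--Arnold network can be enlarged by refining its grid or by adding layers. We ask how far the second can replace the first when the layers obey a Lipschitz budget. We answer the question for quadratic and cubic B-spline edges, with no restriction on the widths.

First, we prove a Markov inequality for the whole network. With grid spacing $h$ and budget $B$, the integral of $|F''|$ along a unit segment is at most $2B+16B^2/h$, at every depth. Among spline spaces on a uniform grid, only the $C^1$ quadratics and the $C^2$ cubics admit a depth-free bound. In all the others, including the smooth quartics, the variation of $F'$ can grow like a power of the depth.

Second, we identify up to absolute constants the univariate functions that networks of depth $L\ge4$ approximate arbitrarily well. They form a ball defined by three seminorms, and the depth enters only one of them.

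Finally, we deduce the rate of exchange. For a fixed budget and degree $k\in\{2,3\}$, the worst-case error on a H\"older ball of order $s\in[1,k+1)$ is of exact order
\[
h^{s/(2-s)}+\bigl(h^k/L\bigr)^{s/(k+1-s)},
\]
where the first term is present only for $s<2$. Depth can therefore replace the grid on this ball if and only if $s\ge2$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{A coarse grid does not mean a coarse function}

Take the grid $\Z$ and two scalar towers whose layers are all $1$-Lipschitz. The first has the piecewise linear edges $|u|-2^{-\ell}$, $\ell=1,\dots,L$. It computes a sawtooth with $2^L$ pieces on $[-1,1]$. The second repeats a cubic spline that equals
\[
u-b\,u_+^3
\]
near the origin. After $L$ steps it has produced a corner rounded at the scale $L^{-1/2}$. In both towers, depth creates features far smaller than a grid cell without spending any budget.

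The inverse inequalities of spline theory thus cannot be transferred to a deep network pointwise. On the other hand, the cubic tower has produced only one corner, and it is not clear whether a better design could produce many. This suggests two questions.

\medskip
\noindent\textbf{Q1 (regularity).} Does the grid restrict a stable network in a way that no number of layers can remove?

\noindent\textbf{Q2 (exchange).} On a given grid, how much accuracy do $L$ layers buy?
\medskip

We answer both for quadratic and cubic B-splines. The cubic case is the standard choice for Kolmogorov--Arnold networks (KANs) \cite{KAN}.

\subsection{A class and a seminorm}

Let $\lambda_\ell$ be the $\ell^\infty$ Lipschitz constant of layer $\ell$. A network has \emph{budget} $B\ge1$ if
\[
\prod_\ell\max\{1,\lambda_\ell\}\le B .
\]
We write $\Kcal_k(h,B,L)$ for the set of locally uniform limits of networks $\R\to\R$ with budget $B$, depth at most $L$, arbitrary widths, and $C^{k-1}$ spline edges of degree $k$ on the grid $h\Z$. The value $L=\infty$ means that the depth is unrestricted.

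This class will be compared with a ball of the \emph{local curvature seminorm}
\[
[f]_{\eta,L}:=\sup_{|I|=\eta}\Bigl(V(f';I)+\frac{\eta^{k-1}}{L}\,V(f^{(k)};I)\Bigr).
\]
Here $I$ runs over open intervals and $V$ denotes total variation. The second term is omitted when $L=\infty$.

\subsection{Results}

\textbf{A. A depth-free Markov inequality} (Theorems~\ref{thm:markov} and \ref{thm:fail}).
For $k\in\{2,3\}$, the restriction $f$ of a network of any size to a line satisfies, on every interval $J$,
\[
\int_J|f''|\ \le\ 2B+\frac{16B^2|J|}{h}.
\]
For every other combination of degree and smoothness there is no bound independent of depth, already at width two and $B=1$.

\textbf{B. The class at each depth} (Theorem~\ref{thm:class}).
For $k\in\{2,3\}$ and $4\le L\le\infty$, with an absolute constant $C$,
\[
\bigl\{\Lip f+C[f]_{h/B,L}\le B\bigr\}\ \subset\ \Kcal_k(h,B,L)\ \subset\ \bigl\{\Lip f\le B,\ [f]_{h/B,L}\le CB\bigr\}.
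\]

\textbf{C. The rate of exchange} (Theorem~\ref{thm:rate}).
For small $h$, the worst-case error of this class on a H\"older ball of order $s\in[1,k+1)$ is of exact order
\[
\Bigl(\frac{h}{B^2}\Bigr)^{s/(2-s)}+\Bigl(\frac{h^k}{LB^{k+1}}\Bigr)^{s/(k+1-s)},
\]
uniformly in $h$, $B$ and $L$. The first term is absent for $s\ge2$.

\subsection{Which parts are new and which are classical}

The closest earlier result is due to Huster, Chiang and Chadha \cite{Huster}. They showed that ReLU does not increase the variation of $f'$, counted together with its boundary values. It follows that this quantity is at most $2B$ along lines for ReLU networks whose $\ell^\infty$ operator norms have product at most $B$. We take from them the plan of passing such a functional through the layers.

Nakhleh and Nowak \cite{NN} prove that the univariate deep ReLU variation spaces saturate in depth. For other activations they obtain equivalences whose constants may grow with depth. Neumayer, Goujon, Bohra and Unser \cite{NGBU} observed that linear spline activations escape the bound of \cite{Huster}; the first tower above is their example.

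The functional of \cite{Huster} is not monotone under spline edges, since an edge can oscillate in every cell. The new point in A is that a quadratic or cubic edge pays for any curvature it creates by a proportional loss of $\int f'^2$. To our knowledge this inequality, the threshold between degrees three and four, and the statements B and C have not appeared before. The remaining tools are classical: B-spline calculus \cite{deBoor}, the inequalities of Markov, Landau and Glaeser, and the Paley--Wiener theorem on Volterra resolvents.

\subsection{Relation to earlier work on the layer budget}

Our setting comes from Tankman \cite{Tankman}, who imposes $\lambda_\ell\le1+c/L$ and uses one grid spacing in all layers. That paper starts from a given smooth factorisation and estimates the cost of discretising it edge by edge. Here the factorisation is free, and the lower bounds apply to every network, however it is obtained. The condition $\lambda_\ell\le1+c/L$ lies between our budgets $1$ and $e^c$, so the rate in C holds for it with constants depending on $c$.

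Section~9 of \cite{Tankman} bounds the number of folds of a scalar residual tower, and notes that the budget alone does not prevent folding. Corollary~\ref{cor:folds} gives a bound on oscillations that needs neither the residual form nor a restriction on the widths.

\section{Setting and conventions}
\label{sec:setting}

\subsection{Notation}

\begin{itemize}[nosep]
\item For $0\le r\le k-1$, $\Scal^r_{k,h}$ is the space of $C^r$ functions on $\R$ that are polynomials of degree $\le k$ on each cell of $h\Z$. We put $\Scal_{k,h}:=\Scal^{k-1}_{k,h}$.
\item Outside Section~\ref{sec:fail}, $k\in\{2,3\}$.
\item $D$ is the distributional derivative, $\|\mu\|$ is the total mass of a signed measure, and $V(g;I):=|Dg|(I)\in[0,\infty]$ for an open interval $I$. This quantity is lower semicontinuous under distributional convergence.
\item $C$ denotes absolute constants, unless a dependence is stated.
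\end{itemize}

\begin{definition}[Spline KAN]
A network is a composition $F=\Phi_{L-1}\circ\cdots\circ\Phi_0$ with scalar output, where
\[
(\Phi_\ell(x))_j=\sum_i\varphi_{\ell,j,i}(x_i),\qquad
\varphi_{\ell,j,i}\in\Scal_{k,h},\qquad
\lambda_\ell:=\max_j\sum_i\Lip\varphi_{\ell,j,i}.
\]
\end{definition}

Lipschitz constants are taken over $\R$. For edges defined on a box, see Remark~\ref{rem:box}.

Let $\beta_i\in\Scal_{k,1}$ be the B-spline supported on $[i,i+k+1]$, and put $\xi_i=i+(k+1)/2$. We use the standard facts \cite{deBoor}
\begin{equation}\label{eq:bspline}
\beta_i\ge0,\qquad \sum_i\beta_i=1,\qquad \sum_i\xi_i\beta_i(x)=x,\qquad
\Lip\Bigl(\sum_ic_i\beta_i\Bigr)\le\sup_i|c_{i+1}-c_i| .
\end{equation}
Comparing $v'(x)$ with $v(x)-v(x-1)$ and integrating gives, for $-\infty\le a<b$,
\begin{equation}\label{eq:intermediate}
\int_a^b|v'|\ \le\ 2\int_{a-1}^b|v|+V\bigl(v';(a-1,b)\bigr).
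\end{equation}

\subsection{Normalisation}

A \emph{unit edge} is a $1$-Lipschitz element of $\Scal_{k,H}$ for some $H\ge1$. Markov's inequalities for $\varphi'$ on a cell show that a unit edge satisfies, inside the cells,
\begin{equation}\label{eq:cell}
|\varphi''|\le8,\qquad|\varphi'''|\le16 .
\end{equation}
A network is \emph{normalised} if each node is obtained from the nodes $f_i$ of the preceding layer in the form
\begin{equation}\label{eq:node}
\mathrm{const}+\sum_im_i\,\varphi_i(f_i),\qquad m_i\ge0,\quad\sum_im_i\le1,\quad\varphi_i\text{ unit edges}.
\end{equation}

\begin{lemma}[Rescaling]\label{lem:scale}
Let $f(x)=h\,g(Bx/h)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $f$ is a network with budget $B$ on the grid $h\Z$, then $g$ is a normalised network of the same depth.
\item If $g\in\Kcal_k(1,1,L-1)$, then $f\in\Kcal_k(h,B,L)$.
\item In one variable, $\Lip f=B\Lip g$ and $[f]_{h/B,L}=B[g]_{1,L}$.
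\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $d_\ell=(h/B)\prod_{r<\ell}\max\{1,\lambda_r\}$ for $\ell<L$, and $d_L=h$. Replace each edge $\varphi$ of layer $\ell$ by $\varphi(d_\ell u)/d_{\ell+1}$. The new network computes $g$. Its layer constants are $\lambda_\ell d_\ell/d_{\ell+1}\le1$, and its grid spacings are $h/d_\ell\ge1$. Dividing each nonconstant edge by its Lipschitz constant gives \eqref{eq:node}.

For (b), replace each edge by $h\varphi(u/h)$ and prepend the layer $x\mapsto Bx$. Part (c) is a change of variable.
\end{proof}

\section{A depth-free Markov inequality}
\label{sec:markov}

For a unit edge $\varphi$ we call $q:=1-|\varphi'|$ its \emph{slack}. The argument rests on the fact that a nonnegative spline of low degree has no narrow peaks.

\begin{lemma}[No narrow peaks]\label{lem:peak}
Let $H\ge1$, and let $p\ge0$ belong to $\Scal_{1,H}$ or $\Scal_{2,H}$. If $0<b-a\le1/4$, then
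\[
\int_a^b|p'|\le p(a)+p(b).
\]
\end{lemma}

\begin{proof}
Call $p$ a \emph{valley} on an interval if it is first nonincreasing and then nondecreasing there; either part may be empty. The variation of a valley is the sum of its two end values minus twice its minimum. So we may assume that $p$ is not a valley on $[a,b]$. Then $p'(x_1)>0>p'(x_2)$ for some $x_1<x_2$ in $(a,b)$. Let $u_0$ be a maximum point of $p$ on $[x_1,x_2]$, and put $M=p(u_0)$.

We claim that $p$ is a valley on each of $[a,u_0]$ and $[u_0,b]$, and that $p\ge M/2$ on $[a,b]$. Note that $[a,b]$ contains at most one knot.

In the linear case $u_0$ is that knot, and $p$ is monotone on each side of it. Nonnegativity at the two neighbouring knots gives $|p'|\le M$, so $p\ge3M/4$ on $[a,b]$.

In the quadratic case $p'$ is continuous and has at most two affine pieces on $[a,b]$. It takes both signs, so neither piece vanishes identically, and $p'$ has at most two zeros. At $u_0$ it passes from positive to negative. This gives the two valleys. On a closed cell containing $u_0$,
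\[
p(u)=M-A(u-u_0)^2,\qquad A>0 .
\]
One end of this cell is at distance at least $1/2$ from $u_0$, so $A\le4M$. Suppose that $[a,b]$ enters an adjacent cell across a knot $t$. By $C^1$ matching, on that cell
\[
p(u)=M-A(u-u_0)^2-A'(u-t)^2 ,
\]
and nonnegativity at its far end gives $A'\le M$. Hence $p\ge M-5M/16\ge M/2$ on $[a,b]$.

By the claim, the variation of $p$ is at most $(p(a)+M-M)+(M+p(b)-M)$.
\end{proof}

\begin{lemma}[Curvature against slack]\label{lem:slack}
For every unit edge $\varphi$ there is a Lipschitz function $\theta$ with
\[
|\theta|\le q,\qquad |\varphi''|\le\theta'+16q\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
We first show that $\int_a^b|\varphi''|\le q(a)+q(b)$ when $0<b-a\le1/8$. If $\varphi'$ has no zero in $[a,b]$, then $q$ agrees there with one of the nonnegative splines $1\pm\varphi'$, and Lemma~\ref{lem:peak} applies. If $\varphi'$ has a zero, then \eqref{eq:cell} gives
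\[
q(a)+q(b)\ge2-8(b-a)\ge8(b-a)\ge\int_a^b|\varphi''| .
\]
Now cut an arbitrary interval $[a,b]$ at the points of $t+\frac18\Z$, add these inequalities, and average over $t\in[0,1/8]$. Each cut point is counted twice, so
\begin{equation}\label{eq:slack}
\int_a^b|\varphi''|\ \le\ q(a)+q(b)+16\int_a^bq .
\end{equation}
Define
\[
\Lambda(u):=\int_0^u\bigl(|\varphi''|-16q\bigr),\qquad
\theta(u):=\Lambda(u)+\sup_{a\le u}\bigl(-q(a)-\Lambda(a)\bigr).
\]
The choice $a=u$ gives $\theta\ge-q$, and \eqref{eq:slack} gives $\theta\le q$. The running supremum of a Lipschitz function is Lipschitz and nondecreasing, so $\theta'\ge\Lambda'$ a.e.
\end{proof}

For a $C^1$ piecewise polynomial $f$ on $J=[t_0,t_1]$, put
\[
\Ical_J(f):=|f'(t_0)|+|f'(t_1)|+\int_J|f''|+16\int_Jf'^2 .
\]

\begin{proposition}[A monotone functional]\label{prop:monotone}
For every unit edge, $\Ical_J(\varphi\circ f)\le\Ical_J(f)$. Consequently, if the inputs of a normalised network are $C^1$ piecewise polynomials $\gamma_i$ on $J$, then every node $f$ satisfies $\Ical_J(f)\le\max_i\Ical_J(\gamma_i)$.
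\end{proposition}

\begin{proof}
Put $g=\varphi\circ f$. The preimage under $f$ of a null set meets $\{f'\ne0\}$ in a null set. So Lemma~\ref{lem:slack} gives, almost everywhere,
\[
|g''|\le(1-q(f))|f''|+(\theta\circ f)'f'+16\,q(f)f'^2 .
\]
Integration by parts and $|\theta|\le q$ give
\[
\int_J(\theta\circ f)'f'\le\sum_{j=0,1}q(f(t_j))|f'(t_j)|+\int_Jq(f)|f''| .
\]
Therefore
\[
\int_J|g''|\le\int_J|f''|+\sum_{j=0,1}q(f(t_j))|f'(t_j)|+16\int_Jq(f)f'^2 .
\]
Since $|g'|=(1-q(f))|f'|$ and $g'^2\le(1-q(f))f'^2$, the first statement follows. The functional $\Ical_J$ is convex, vanishes at $0$ and ignores additive constants. The second statement therefore follows from \eqref{eq:node} by induction over the layers.
\end{proof}

\begin{theorem}[Markov inequality at every depth]\label{thm:markov}
Let $k\in\{2,3\}$. Let $F:\R^n\to\R$ be a network with edges in $\Scal_{k,h}$ and budget $B$, of any depth and any widths. Let $f(t)=F(x_0+tv)$ with $\|v\|_\infty\le1$. Then on every interval $J=[t_0,t_1]$,
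\[
|f'(t_0)|+|f'(t_1)|+\int_J|f''|\ \le\ 2B+\frac{16B^2|J|}{h}.
\]
\end{theorem}

\begin{proof}
For a normalised network, Proposition~\ref{prop:monotone} with affine inputs bounds the left side by $2+16|J|$. Undoing the rescaling of Lemma~\ref{lem:scale} replaces $|J|$ by $B|J|/h$ and multiplies the bound by $B$.
\end{proof}

For $|J|\ge h/B$ the order $B^2|J|/h$ is attained at depth two. It suffices to compose $x\mapsto Bx$ with the $1$-Lipschitz periodic edge $\frac h2\sum_i(-1)^i\beta_i(u/h)$.

\begin{remark}[Edges on a box]\label{rem:box}
This section uses an edge only on the cells that its input enters. Theorem~\ref{thm:markov} therefore also holds when each edge, and its Lipschitz constant, is given only on an interval made of whole cells and containing its inputs. This is the convention of \cite{Tankman}. All our statements for $L=\infty$ carry over to it. The finite-depth estimate of the next section does use the edges beyond the range of their inputs.
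\end{remark}

\section{The top derivative grows linearly in depth}
\label{sec:top}

\begin{lemma}[Weighted Landau inequality]\label{lem:landau}
Let $v$ be a continuous, compactly supported piecewise polynomial. Let $w\ge0$ and $\eps>0$ satisfy $\eps\Lip w\le1/2$. Then
\[
\int w|v'|\le8\eps\int w^2\,d|D^2v|+\frac6\eps\int|v| .
\]
\end{lemma}

\begin{proof}
For $t>0$, the number $t^{-2}\bigl(\int_x^{x+t}v-\int_{x-t}^xv\bigr)$ is a weighted average of $v'$ over $[x-t,x+t]$. Hence, for almost every $x$,
\[
|v'(x)|\le|D^2v|([x-t,x+t])+t^{-2}\int_{x-t}^{x+t}|v| .
\]
Take $t=\eps w(x)$, multiply by $w(x)$, and integrate over $\{w>0\}$. For fixed $y$, the points $x$ with $|x-y|\le\eps w(x)$ satisfy $\frac23w(y)\le w(x)\le2w(y)$. They form a set of measure at most $4\eps w(y)$. Fubini's theorem gives the claim.
\end{proof}

\begin{proposition}\label{prop:top}
A normalised network $F:\R\to\R$ of depth $L$ satisfies $V(F^{(k)};I)\le CL$ on every interval $I$ of length $1$.
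\end{proposition}

\begin{proof}
Let $J$ be the interval of length $3$ concentric with $I$. Feed the network a $C^3$ piecewise polynomial $\gamma$ of fixed shape, with $\gamma(x)=x$ on $I$, $0\le\gamma'\le1$, and $\gamma'=0$ outside $J$. Every node $f$ is then a $C^{k-1}$ piecewise polynomial with finitely many pieces. By Proposition~\ref{prop:monotone},
\[
\supp f'\subset J,\qquad|f'|\le1,\qquad\int|f''|\le C .
\]
Put $W(f)=\|D^{k+1}f\|$. We have $W(\gamma)\le C$. By \eqref{eq:node} it is enough to prove that
\begin{equation}\label{eq:step}
W(\varphi\circ f)\le W(f)+C
\end{equation}
for every node $f$ and every unit edge $\varphi\in\Scal_{k,H}$.

\emph{Step 1 (knot crossings).} Let $z(u)=u/H-\lfloor u/H\rfloor-\frac12$. The function $z(f)f'$ has compact support. It jumps by $-|f'(x)|$ at each $x$ with $f(x)\in H\Z$, and its pointwise derivative is $z(f)f''+f'^2/H$ a.e. Hence
\begin{equation}\label{eq:cross}
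\sum_{x:\,f(x)\in H\Z}|f'(x)|=\int\bigl(z(f)f''+f'^2/H\bigr)\le C .
\end{equation}
The jumps of $\varphi^{(k)}(f)f'^k$ thus form a measure $\pi$ with $\|\pi\|\le C$, by \eqref{eq:cell} and \eqref{eq:cross}.

\emph{Step 2 ($k=2$).} Here $D^3(\varphi\circ f)=\varphi'(f)D^3f+3\varphi''(f)f'f''+\pi$, and \eqref{eq:step} follows.

\emph{Step 3 ($k=3$).} Now
\[
D^4(\varphi\circ f)=\varphi'(f)D^4f+\varphi''(f)\bigl(4f'f'''+3f''^2\bigr)+6\varphi'''(f)f'^2f''+\pi .
\]
Put $w=|\varphi''(f)|$, so that $\Lip w\le16$. Integration by parts gives
\[
\int wf''^2=-\int f'(wf'''+w'f'')\le\int w|f'''|+C .
\]
Consequently
\begin{equation}\label{eq:cubic}
W(\varphi\circ f)\le W(f)-\int q(f)\,d|D^4f|+7\int w|f'''|+C .
\end{equation}
Each of the functions $p=1\pm\varphi'$ satisfies $0\le p(u+t)\le p(u)+tp'(u)+8t^2$ for all real $t$. This yields Glaeser's inequality $p'^2\le32p$, and so $w^2\le32\,q(f)$. Apply Lemma~\ref{lem:landau} with $v=f''$ and $\eps=1/2000$. It gives
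\[
7\int w|f'''|\le\int q(f)\,d|D^4f|+C .
\]
Together with \eqref{eq:cubic} this proves \eqref{eq:step}.
\end{proof}

\section{A constructive converse: the class at each depth}
\label{sec:class}

Up to constants, the restrictions found so far are the only ones.

\begin{theorem}[The class at depth $L$]\label{thm:class}
There is an absolute constant $C$ such that the following hold for $k\in\{2,3\}$, $h>0$, $B\ge1$ and $4\le L\le\infty$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $f\in\Kcal_k(h,B,L)$, then $\Lip f\le B$ and $[f]_{h/B,L}\le CB$.
\item If $\Lip f+C[f]_{h/B,L}\le B$, then $f\in\Kcal_k(h,B,L)$.
\end{enumerate}
\end{theorem}

For (ii) we write $f$ locally as a superposition of translates of one rounded corner. A single tower then supplies such a corner in many cells at once.

\subsection{The rounded corner}

In the B-spline basis of degree $k-1$, the function $u_+^{k-1}$ has the coefficients $(j+1)\cdots(j+k-1)$ for $j\ge0$, and zero for $j<0$. Keep the terms with $j\le5$. This gives a bounded spline $p\ge0$ equal to $u_+^{k-1}$ on $(-\infty,6]$. Fix $b>0$ with $bk\|p\|_\infty\le1$ and $12^{k-1}b\le1/4$, and put
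\[
\psi(u):=u-bk\int_0^up,\qquad \rho_N:=\mathrm{id}-\psi^{\circ N}.
\]
The edge $\psi\in\Scal_{k,1}$ is nondecreasing and $1$-Lipschitz, and it equals $u-bu_+^k$ for $u\le6$. Hence $0\le\rho_N(u)\le u_+$, and $\frac12\rho_N$ is a network of depth $N$ with budget $1$.

\begin{lemma}[Uniform deconvolution]\label{lem:deconv}
Let $N\ge1$ and $U=(-\infty,6)$. Let $g:U\to\R$ be continuous, vanish on $(-\infty,0]$, and satisfy $V(g^{(k)};U)<\infty$. Then there is a signed measure $\mu$ on $[0,6)$ such that
\[
g=\rho_N*\mu\ \text{ on }U,\qquad
\|\mu\|\le C\Bigl(V(g';U)+\frac1NV(g^{(k)};U)\Bigr).
\]
\end{lemma}

The proof is given in Appendix~\ref{sec:deconv}.

\subsection{Proof of Theorem~\ref{thm:class}}

Part (i) follows from Theorem~\ref{thm:markov}, Proposition~\ref{prop:top}, Lemma~\ref{lem:scale} and lower semicontinuity.

For (ii), first let $L$ be finite. Write $N=L-3$, $[f]=[f]_{1,L}$ and $\Kcal(n)=\Kcal_k(1,1,n)$. Each set $\Kcal(n)$ is closed and symmetric. It is also convex: pad two networks with identity layers, run them in parallel, and put the convex weights on their last edges. By Lemma~\ref{lem:scale} it suffices to prove
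\begin{equation}\label{eq:goal}
f\in\bigl(\Lip f+C[f]\bigr)\,\Kcal(N+2).
\end{equation}
We may assume $0<[f]<\infty$, since $[f]=0$ means that $f$ is affine.

\emph{Step 1 (the coarse part).} Let $Sf=\sum_if(\xi_i)\beta_i$ be the Schoenberg spline of $f$, and put $e=f-Sf$. By \eqref{eq:bspline}, $Sf$ is a single edge with $\Lip Sf\le\Lip f$.

On any interval of bounded length, $f$ is the sum of an affine function and a function whose sup norm and Lipschitz constant are at most $C[f]$. The operator $S$ is local and reproduces affine functions. Therefore
\[
\|e\|_\infty+\Lip e+[e]\le C[f].
\]
It remains to show that $e\in C[f]\,\Kcal(N+2)$.

\emph{Step 2 (local representation).} Fix a smooth function $\chi$ supported in $(0,6)$ and equal to $1$ on $[1,5]$. Put $g_i(u)=\chi(u)e(u+i-1)$. By Leibniz's rule, together with \eqref{eq:intermediate} for $v=e''$ when $k=3$,
\[
V(g_i';U)\le C[f],\qquad V(g_i^{(k)};U)\le CL[f].
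\]
Since $L\le4N$, Lemma~\ref{lem:deconv} gives measures $\mu_i$ on $[i-1,i+5]$, of mass at most $m:=C[f]$, such that
\[
e(x)=\int\rho_N(x-a)\,\mu_i(da)\qquad\text{for }x\in\supp\beta_i .
\]
Complete $\mu_i^+/m$ and $\mu_i^-/m$ to probability measures $P_i^+$ and $P_i^-$ by adding mass at $a=i+5$. The added mass contributes nothing, because $\rho_N(x-i-5)=0$ on $\supp\beta_i$.

\emph{Step 3 (many cells at once).} Fix a residue class $R$ modulo $20$. Given $\mathbf a=(a_i)_{i\in R}$ with $a_i\in[i-1,i+5]$, put
\[
c_j=\xi_j-a_i\qquad(i\in R,\ |j-i|\le k).
\]
These numbers lie in $[-6,6]$, and consecutive index windows are at least $14$ apart. Fill in the other $c_j$ by linear interpolation, and put $\sigma_{\mathbf a}=\sum_jc_j\beta_j$. By \eqref{eq:bspline},
\[
\Lip\sigma_{\mathbf a}\le1,\qquad|\sigma_{\mathbf a}|\le6,\qquad
\sigma_{\mathbf a}(x)=x-a_i\ \text{ on }\supp\beta_i\quad(i\in R).
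\]
Let $\mathbb E^\pm$ denote expectation over independent $a_i$ with laws $P_i^\pm$, and define
\[
G_R:=\tfrac14\bigl(\mathbb E^+\rho_N\circ\sigma_{\mathbf a}-\mathbb E^-\rho_N\circ\sigma_{\mathbf a}\bigr).
\]
On a compact set the integrand depends continuously on finitely many $a_i$. So the expectations are locally uniform limits of finite convex combinations, and $G_R\in\Kcal(N+1)$. Moreover $|G_R|\le2$, and $4mG_R=e$ on $\supp\beta_i$ for every $i\in R$.

\emph{Step 4 (gluing).} The edge $Z_R=\sum_{i\in R}\beta_i$ is $1$-Lipschitz with values in $[0,1]$, and $\sum_RZ_R=1$. Hence
\[
e=4m\sum_RG_RZ_R=4m\sum_R\Bigl[\Bigl(\frac{G_R+Z_R}2\Bigr)^2-\Bigl(\frac{G_R-Z_R}2\Bigr)^2\Bigr].
\]
The functions $(G_R\pm Z_R)/2$ belong to $\Kcal(N+1)$ and take values in $[-2,2]$. Truncating the B-spline series of $u^2$ gives a $1$-Lipschitz edge equal to $u^2/C$ on $[-2,2]$. Each of the forty squares therefore belongs to $C\,\Kcal(N+2)$. This proves \eqref{eq:goal}.

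\emph{Step 5 (unrestricted depth).} Suppose that $f$ satisfies the hypothesis of (ii) with $L=\infty$. Let $f_\eps$ be its convolution with a nonnegative smooth mollifier. Then $f_\eps$ satisfies the same hypothesis and has a bounded derivative of order $k+1$. For $0<t<1$, the function $tf_\eps$ satisfies the hypothesis with some finite $L$. Let $t\to1$ and $\eps\to0$. \qed

\section{Failure in all other spline spaces}
\label{sec:fail}

One might expect smoother edges to obey Theorem~\ref{thm:markov} as well. They do not. From degree four on, the slack can have two double zeros arbitrarily close to each other, and a deep network can exploit this at one scale after another.

\begin{theorem}[Only quadratics and cubics]\label{thm:fail}
Let $k\ge1$, $0\le r\le k-1$ and $(k,r)\notin\{(2,1),(3,2)\}$. For all sufficiently large $L$ there is a network $F:\R\to\R$ with edges in $\Scal^r_{k,1}$, budget $1$, width at most $2$ and depth at most $L$, such that
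\[
V\bigl(F';(-1,1)\bigr)\ge c_kL^{\alpha}.
\]
Here $\alpha>0$ is absolute and $c_k>0$ depends only on $k$.
\end{theorem}

\begin{proof}
If $r=0$, the sawtooth tower of \cite{NGBU}, recalled in Section~\ref{sec:intro}, gives exponential growth. In the remaining cases put
\[
p(u)=\begin{cases}(1-|u|)^2,&(k,r)=(3,1),\\
(1-|u|)^2(1+2|u|)=1-3u^2+2|u|^3,&k=4,\\
(1-u^2)^2,&k\ge5.\end{cases}
\]
Let $d\le4$ be the degree of $p$, and let $P$ be its odd primitive. Then $p\ge0$, $p(\pm1)=0$ and $\frac13\le P(1)\le1$. Every dilate of $P$ belongs to $\Scal^r_{k,1}$.

\emph{Step 1 (edges at every scale).} We claim that there is $b_k\in(0,\frac12]$ such that, for $0<\eta\le1$ and $0<\delta\le b_k\eta^d$, the function
\[
\varphi_{\eta,\delta}(u)=u-\delta\eta P(u/\eta),\qquad|u|\le1,
\]
extends to a nondecreasing $1$-Lipschitz edge. It suffices to extend $\eta^dp(u/\eta)$ from $[-1,1]$ to a nonnegative element of $\Scal^{r-1}_{k-1,1}$ that is bounded uniformly in $\eta$.

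For $k=3$, extend by constants. For $k\ge4$, expand $\eta^dp(u/\eta)$ in B-splines of degree $k-1$. For large $|j|$ the $j$th coefficient is a positive multiple of $|j|^d$ plus $O_k(|j|^{d-1})$, uniformly in $\eta$. So it is positive for $|j|\ge j_0(k)$. Delete the terms with $|j|>j_0+2k$. This changes nothing on $[-1,1]$. Wherever it does change the function, only positive coefficients are active. The claim follows.

\emph{Step 2 (a doubling block).} Given $0<\eta\le\frac12$, put
\[
\delta=b_k(\eta/40)^d,\qquad \vartheta=1-\delta P(1),\qquad\eta_n=\vartheta^n\eta .
\]
Let $N$ be the first integer with $\vartheta^N\le1/20$. Then $1/40\le\vartheta^N\le e^{-N\delta/3}$, so $N\delta\le12$. Define
\[
Y=\varphi_{\eta_{N-1},\delta}\circ\cdots\circ\varphi_{\eta_0,\delta},\qquad
T_\eta=\frac{Y-\vartheta^N\,\mathrm{id}}{1+\vartheta^N}.
\]
The map $T_\eta$ is a network of width $2$, depth $N$ and budget $1$. Each factor of $Y$ maps $[-1,1]$ into itself and sends $\pm\eta_n$ to $\pm\eta_{n+1}$. Hence $T_\eta(\pm\eta)=0$.

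Fix an absolute $\omega\in(0,\frac12)$ such that $p\le1/120$ on $[1-40\omega,1+40\omega]$. Let $I_\eta^\pm$ be the closed interval of radius $\omega\eta$ about $\pm\eta$. A trajectory starting in $I_\eta^\pm$ stays within $\omega\eta\le40\omega\eta_n$ of $\pm\eta_n$. On $I^\pm_\eta$ we therefore have
\[
Y'\ge1-\frac{N\delta}{120}\ge\frac9{10},\qquad T_\eta'\ge\frac{9/10-1/20}{1+1/20}\ge\frac45 .
\]
So each of the two sets $T_\eta(I_\eta^\pm)$ contains $[-\frac45\omega\eta,\frac45\omega\eta]$. This interval contains both $I^+_{\omega\eta/2}$ and $I^-_{\omega\eta/2}$.

\emph{Step 3 (iteration).} Let $F_j$ be the result of applying the blocks $T_\eta$ with $\eta=\frac12(\omega/2)^i$, in the order $i=0,\dots,j-1$. Each sequence of $j$ signs determines a different zero of $F_j$ in $(-1,1)$, and $F_j'\ge(4/5)^j$ at that zero. By Rolle's theorem $F_j'$ vanishes between any two of these zeros. Hence
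\[
V\bigl(F_j';(-1,1)\bigr)\ge2(2^j-1)(4/5)^j\ge(8/5)^j .
\]
The depth of $F_j$ is at most $C_k(2/\omega)^{4j}$. Choose the largest $j$ for which this bound does not exceed $L$.
\end{proof}

\section{Consequences: what depth buys}
\label{sec:consequences}

We return to $k\in\{2,3\}$. For $s\ge1$ write $s=n+\sigma$, with $n$ an integer and $0<\sigma\le1$. Let $\Hcal^s$ be the set of $f:\R\to\R$ such that
\[
\Lip f\le\tfrac12,\qquad|f^{(n)}(x)-f^{(n)}(y)|\le|x-y|^\sigma\quad(x,y\in\R).
\]
The first condition keeps the targets strictly inside every budget. Put
\[
\mathfrak E_s(h,B,L):=\sup_{f\in\Hcal^s}\ \inf_{F\in\Kcal_k(h,B,L)}\|f-F\|_{C[0,1]} .
\]

\begin{theorem}[Rate of exchange]\label{thm:rate}
Let $k\in\{2,3\}$ and $1\le s<k+1$. There is $h_0=h_0(s)>0$ such that, for $h\le h_0$, $B\ge1$ and $4\le L\le\infty$,
\[
\mathfrak E_s(h,B,L)\ \asymp\ \Bigl(\frac h{B^2}\Bigr)^{s/(2-s)}+\Bigl(\frac{h^k}{LB^{k+1}}\Bigr)^{s/(k+1-s)} .
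\]
The first term is omitted if $s\ge2$. The implied constants depend only on $s$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $s$. Write the two terms as $\eps_1^s$ and $\eps_2^s$, with $\eps_1=0$ if $s\ge2$. Put $\eps_0=\max\{\eps_1,\eps_2\}$.

\emph{Upper bound.} Let $f\in\Hcal^s$. Let $f_\eps$ be its convolution at scale $\eps$ with a smooth compactly supported kernel of mass one whose moments of orders $1,\dots,n$ vanish. For $s=1$ take the kernel nonnegative. Taylor's formula gives
\[
\|f-f_\eps\|_\infty\le C\eps^s,\qquad\|f_\eps^{(k+1)}\|_\infty\le C\eps^{s-k-1},\qquad
\|f_\eps''\|_\infty\le C\eps^{\min\{s-2,0\}} .
\]
For $s>2$ the last bound uses the Landau--Kolmogorov estimate $\|f''\|_\infty\le C$. Also $\Lip f_\eps\le3/4$ for small $\eps$. This is clear for $s=1$, and follows from $\|f'-f_\eps'\|_\infty\le C\eps^{s-1}$ for $s>1$. By the displayed bounds,
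\[
[f_\eps]_{h/B,L}\le CB\Bigl((\eps_1/\eps)^{2-s}+(\eps_2/\eps)^{k+1-s}\Bigr),
\]
where the first summand is replaced by $h$ if $s\ge2$.

Take $\eps=A\eps_0$ with a large constant $A$, and then take $h_0$ small. Theorem~\ref{thm:class}(ii) gives $f_\eps\in\Kcal_k(h,B,L)$. If $\eps_0=0$, the same conclusion holds for every small $\eps$.

\emph{Lower bound.} Let $0<\eps\le1/20$. The function $f(x)=\frac12\eps^s\sin(x/\eps)$ belongs to $\Hcal^s$. Suppose that some $F\in\Kcal_k(h,B,L)$ is within $\eps^s/4$ of $f$ on $[0,1]$. At the points $\pi\eps(i+\frac12)$ of this interval, $F$ alternates in sign and has modulus at least $\eps^s/4$. So its differences of order $j\ge2$ along these points have modulus at least $\eps^s$.

Such a difference is at most $(\pi\eps)^{j-1}$ times the variation of $F^{(j-1)}$ on the open interval that it spans. Summing over disjoint spans gives
\[
V\bigl(F^{(j-1)};(0,1)\bigr)\ge c\,\eps^{s-j},\qquad j=2,\ k+1 .
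\]
On the other hand, cover $(0,1)$ by $CB/h$ open intervals of length $h/B$. Theorem~\ref{thm:class}(i) gives
\[
V\bigl(F';(0,1)\bigr)\le CB^2/h,\qquad V\bigl(F^{(k)};(0,1)\bigr)\le CLB^{k+1}/h^k .
\]
Hence $\eps\ge c'\eps_0$. If $\eps_0>0$, no such $F$ exists for $\eps=c'\eps_0/2$, and so $\mathfrak E_s\ge\eps^s/4$ for this $\eps$.
\end{proof}

For a fixed budget there are three regimes.

\paragraph{Regime I: $s=1$.}
The error has order $h$ at every depth. A single spline edge already achieves this order, so depth and width improve only the constant.

\paragraph{Regime II: $1<s<2$.}
Depth helps until
\[
L\asymp h^{-(k-1)(s-1)/(2-s)},
\]
and from then on the error stays at the order $h^{s/(2-s)}$. For cubic edges and $s=3/2$, the error falls from order $h^{9/5}$ at depth four to order $h^3$ at depth $h^{-2}$.

\paragraph{Regime III: $2\le s<k+1$.}
On a fixed grid the error tends to zero, at the exact rate $L^{-s/(k+1-s)}$.

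\medskip
The lower bounds hold in every input dimension. To see this, take a target that depends on one coordinate and freeze the other inputs of the network.

\begin{corollary}[Few oscillations]\label{cor:folds}
Let $f$ be as in Theorem~\ref{thm:markov}. Let $0\le x_0<\dots<x_N\le1$ be such that the increments $f(x_i)-f(x_{i-1})$ alternate in sign and have modulus at least $a$. Then
\[
N\le\sqrt{\frac{B+8B^2/h}{a}} .
\]
\end{corollary}

\begin{proof}
By the mean value theorem, $f'$ takes values of alternating signs with moduli at least $a/(x_i-x_{i-1})$. For $J=[0,1]$, the left side in Theorem~\ref{thm:markov} is therefore at least $2\sum_ia/(x_i-x_{i-1})$. This sum is at least $2aN^2$ by the Cauchy--Schwarz inequality.
\end{proof}

The Lipschitz constant alone gives $N\le B/a$, as in \cite[Section~10]{Tankman}, and the piecewise linear sawtooth attains that order. For quadratic and cubic edges on a fixed grid the exponent of $1/a$ is halved.

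\section{Open problems}
\label{sec:open}

\begin{problem}[Higher degrees]
Describe $\Kcal_k(h,B,\infty)$ for $k\ge4$. Theorem~\ref{thm:fail} shows that the description in Theorem~\ref{thm:class} is false there. It does not show that the threshold $s=2$ moves.
\end{problem}

\begin{problem}[Several inputs]
Theorem~\ref{thm:markov} and the lower bounds hold in every dimension, but our converse is univariate. What is the rate of exchange on a H\"older ball in two or more variables?
\end{problem}

\begin{problem}[Finite width]
The construction of Section~\ref{sec:class} averages many towers. What is the least width at which the rate of Theorem~\ref{thm:rate} is reached?
\end{problem}

\appendix

\section{Proof of Lemma~\ref{lem:deconv}}
\label{sec:deconv}

We use the half-line Paley--Wiener theorem \cite[Ch.~2, Theorem~4.1]{GLS}. Write $\hat a(z)=\int_0^\infty e^{-zv}a(v)\,dv$, and let $\delta_0$ be the unit mass at the origin. The theorem says the following.
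\begin{quote}
If $a\in L^1(0,\infty)$, $c\ne0$, and $c+\hat a(z)\ne0$ whenever $\operatorname{Re}z\ge0$, then $c\delta_0+a$ is invertible in the convolution algebra $\mathbb C\delta_0\oplus L^1(0,\infty)$.
\end{quote}

\subsection{Rescaling the tower}

Put $\tau=(bN)^{-1/(k-1)}$ and $T_N=6/\tau$. By the choice of $b$, we have $(2T_N)^{k-1}\le N/4$. Let $\Psi_N$ be the $N$th iterate of the polynomial $v-v^k/N$. Since $\psi$ maps $[0,6]$ into itself,
\[
\tilde\rho(v):=\rho_N(\tau v)/\tau=\bigl(v-\Psi_N(v)\bigr)\one_{v>0}\qquad(v<T_N).
\]
The iterate $\Psi_N$ is Euler's scheme for $\dot v=-v^k$ up to time one. For $v\ge0$ it converges to
\[
\Psi(v)=v\bigl(1+(k-1)v^{k-1}\bigr)^{-1/(k-1)} .
\]
We claim that
\begin{equation}\label{eq:L1}
\Psi_N^{(j)}\one_{(0,T_N)}\longrightarrow\Psi^{(j)}\quad\text{in }L^1(0,\infty),\qquad2\le j\le k+1 .
\end{equation}

To prove this, we show that $|\Psi_N|\le2$ on the complex domain
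\[
\{|v|<1/4\}\ \cup\ \{|\arg v|<\pi/8,\ 0<|v|^{k-1}<N/4\}.
\]
A point with $|v|\le1/2$ moves by at most $1/(4N)$ in one step. So a trajectory starting in the disc stays in $|v|\le1/2$ for $N$ steps.

In the sector, one step multiplies $v$ by $1-z$, where $z=v^{k-1}/N$ satisfies $|z|<1/4$ and $|\arg z|<\pi/4$. Thus $|1-z|^2\le1-|z|$, and so $|1-z|\le1-|z|/2$. The argument of $1-z$ has the sign opposite to that of $\arg v$, and its modulus is at most $|\operatorname{Im}z|/(1-|z|)\le|\arg v|$. So the sector is invariant, and each step increases $|v|^{1-k}$ by at least $1/(2N)$. After $N$ steps, $|v|^{k-1}\le2$.

Cauchy's estimates now give $|\Psi_N^{(j)}(v)|\le C(1+v)^{-j}$ on $[0,T_N]$. Vitali's theorem gives pointwise convergence of the derivatives. Then \eqref{eq:L1} follows by dominated convergence.

\subsection{Inverting the kernel}

We have $\Psi_N(v)=v-v^k+O(v^{k+1})$ at the origin, and the same expansion holds for $\Psi$. Put $\kappa=-\Psi''\one_{v>0}$. Then
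\[
(1+D)^{k-1}D^2\tilde\rho=k!\,\delta_0+a_N\ \text{ on }(-\infty,T_N),
\qquad
(1+D)^{k-1}\kappa=k!\,\delta_0+a\ \text{ on }\R ,
\]
where $a_N$ and $a$ are bounded functions that vanish on the negative axis. Extend $a_N$ by zero beyond $T_N$. By \eqref{eq:L1}, $a_N\to a$ in $L^1(0,\infty)$.

Since $k!+\hat a(z)=(1+z)^{k-1}\hat\kappa(z)$, we must check that $\hat\kappa$ has no zero in $\operatorname{Re}z\ge0$. It is positive on $[0,\infty)$, because $\kappa>0$ on $(0,\infty)$. For $y>0$, integration by parts gives
\[
-\operatorname{Im}\hat\kappa(iy)=y\int_0^\infty\Psi'(v)\cos(yv)\,dv .
\]
For $k=2$, the function $\Psi'=(1+v)^{-2}$ is a positive mixture of exponentials $e^{-tv}$. For $k=3$, the function $\Psi'=(1+2v^2)^{-3/2}$ is a positive mixture of Gaussians $e^{-tv^2}$. Both families have strictly positive cosine transforms, so the right side is positive.

Thus $-\operatorname{Im}\hat\kappa$ is harmonic in the open first quadrant, nonnegative on its boundary, and not identically zero. It is continuous up to the boundary and tends to $0$ at infinity. By the minimum principle it is positive inside. Conjugation handles the fourth quadrant.

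By the Paley--Wiener theorem, $k!\,\delta_0+a$ is invertible. In a Banach algebra the invertible elements form an open set, on which inversion is continuous. Hence for $N\ge N_0$ the measure $k!\,\delta_0+a_N$ has an inverse $\nu_N$ with $\|\nu_N\|\le C$. For each of the finitely many $N<N_0$, the Neumann series of the bounded Volterra kernel $a_N$ converges on $[0,T_N]$ and gives an inverse $\nu_N$ on that interval. After enlarging $C$, the bound holds for all $N$.

\subsection{Conclusion}

Put $\tilde g(v)=g(\tau v)/\tau$. On $(-\infty,T_N)$,
\[
\|D^2\tilde g\|=V(g';U),\qquad\|D^{k+1}\tilde g\|=\frac1{bN}V(g^{(k)};U).
\]
For $k=3$, inequality \eqref{eq:intermediate} bounds $\|D^3\tilde g\|$ in terms of these two quantities. So the measure
\[
\tilde\mu:=\nu_N*(1+D)^{k-1}D^2\tilde g,\qquad\text{restricted to }[0,T_N),
\]
satisfies the bound on the mass required by the lemma.

All factors are supported in $[0,\infty)$. A convolution on $(-\infty,T_N)$ therefore depends only on the restrictions of its factors to that half-line. It follows that
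\[
(1+D)^{k-1}D^2\bigl(\tilde\rho*\tilde\mu-\tilde g\bigr)=0\qquad\text{on }(-\infty,T_N).
\]
The function in parentheses solves a linear differential equation with constant coefficients and vanishes on the negative axis. So it is zero. The image $\mu$ of $\tilde\mu$ under $v\mapsto\tau v$ has the same mass and satisfies $g=\rho_N*\mu$ on $U$. \qed

\begin{thebibliography}{9}

\bibitem{deBoor}
C.~de Boor, \emph{A Practical Guide to Splines}, revised edition, Springer, 2001.

\bibitem{GLS}
G.~Gripenberg, S.-O.~Londen and O.~Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.

\bibitem{Huster}
T.~Huster, C.-Y.~J.~Chiang and R.~Chadha, \emph{Limitations of the Lipschitz constant as a defense against adversarial examples}, arXiv:1807.09705, 2018.

\bibitem{KAN}
Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y.~Hou and M.~Tegmark, \emph{KAN: Kolmogorov--Arnold networks}, arXiv:2404.19756, 2024.

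\bibitem{NN}
J.~Nakhleh and R.~D.~Nowak, \emph{Deep neural variation spaces: a unifying perspective on depth and complexity}, arXiv:2607.05546, 2026.

\bibitem{NGBU}
S.~Neumayer, A.~Goujon, P.~Bohra and M.~Unser, \emph{Approximation of Lipschitz functions using deep spline neural networks}, SIAM J. Math. Data Sci. \textbf{5} (2023), 306--322.

\bibitem{Tankman}
A.~Tankman, \emph{Stability-constrained approximation in spline KANs: exact layer balancing and budget-compatible saturation}, arXiv:2609.17619, 2026.

\end{thebibliography}

\end{document}
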